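# Hybrid Systems Beyond Zeno Points: Exact Lyapunov Morphisms for Zeno Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeller and Ames bound the Zeno time of a hybrid system by mapping it to a target that contracts geometrically at each jump. We replace their sufficient condition by a characterization with an exact time bound. Executions are first completed, so that they continue through points where small jumps accumulate. When the state space and the flow and jump relations are compact, a closed set is uniformly Zeno stable for completed executions if and only if there is a strict Lyapunov morphism into a one-dimensional countdown. The morphism can be taken smooth off the set, and the infimum of these morphisms is the worst-case Zeno time. We then treat frictionless Lagrangian impacts with any number of independent constraints and a continuous, non-increasing restitution law $\lambda(w)$ that is below $1$ at positive speeds $w$. Near a Zeno equilibrium with positive contact forces, Zeno stability holds if and only if $\int_0^1 dw/(1-\lambda(w))<\infty$.

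## I. Introduction

A hybrid system can jump infinitely often in finite time. This Zeno behavior is how a rigid body with partially elastic impacts settles into lasting contact, and it is usually certified by Lyapunov methods [2], [3], [5]. Moeller and Ames [1], building on Lamperski and Ames [2], view such a certificate as a lax morphism of coalgebras. Their Zeno Stability Theorem uses two positive definite $C^1$ functions and constants $c>0$, $\lambda\in(0,1)$ with

$$\dot V_c\le -c,\quad \dot V_d\le 0\ \text{ in flow};\qquad V_c=0,\quad V_d^+\le\lambda V_d,\quad V_c^+\le V_d\ \text{ at jumps}.\tag{1}$$

It bounds the total flow time by the initial value of $V_c/c+V_d/(c(1-\lambda))$.

The closest necessary and sufficient conditions are those of Goebel and Teel [3], for uniform Zeno stability of an asymptotically stable compact set. Like (1), they exclude fixed points of the reset near the target set but outside it. Such points appear as soon as there are two contacts, since one may settle while the other still bounces. Even two independent balls are not asymptotically stable in the usual sense. Dashkovskiy and Feketa [6] point this out and give sufficient conditions for prolonged solutions. The same partial chatter arises in the study of falling bodies [7]. Continuation past a Zeno point is also treated by Goebel and Sanfelice [4], and for one mechanical constraint by Or and Ames [5].

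We let the reset itself determine the continuation. Where jumps become arbitrarily small, their limiting directions are added to the dynamics as motions that take no time. Every $C^1$ certificate automatically controls the resulting completed executions. We show that, for compact systems, these executions are also the only obstruction to a strict certificate.

**Contributions.** For compact systems, we characterize uniform Zeno stability of completed executions by morphisms into one fixed target, and show that these morphisms compute the Zeno time exactly (Thm. 12). Without compactness, we extend the summability bound of [1] to non-geometric decay and past intermediate Zeno points (Cor. 13). For Lagrangian systems with independent frictionless constraints and positive contact forces, we give an exact local criterion on the monotone restitution law, with upper and lower bounds on the settling time (Thm. 20).

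## II. Completed Executions

This section fixes the class of systems and the notion of solution. We write $\mathcal P$ for the powerset.

**Definition 1.** An **embedded hybrid system** is a triple $H=(X,F,J)$, where $X\subseteq\mathbb R^n$, $F\colon X\to\mathcal P(\mathbb R^n)$ gives the flow velocities, and $J\colon X\to\mathcal P(X)$ gives the jumps. It is **compact** if $X$ and the graphs of $F$ and $J$ are compact. Its **restriction** to $K\subseteq X$ is $(K,F|_K,J(\cdot)\cap K)$.

**Example 2.** Take a hybrid system as in [1], [2], with domains $D_v$, vector fields $f_v$, guards $G_e$ and resets $R_e$. Embed $X=\bigsqcup D_v$ in $\mathbb R^n$, and put $F(x)=\{f_v(x)\}$ for $x\in D_v$ and $J(x)=\{R_e(x):x\in G_e\}$. These are the continuous and discrete components of the coalgebra of [1]. Guards may overlap.

**Solutions.** We parametrize a solution by elapsed time plus accumulated jump size. This idea comes from the graph completions of impulsive control [8].

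**Definition 3.** The set $\mathcal N(x)$ of **infinitesimal jumps** at $x\in X$ consists of all limits of $(x_k^+-x_k)/|x_k^+-x_k|$, where $x_k^+\in J(x_k)$, $x_k^+\ne x_k$, and both $x_k$ and $x_k^+$ tend to $x$. Put

$$\Sigma(x)=\operatorname{conv}\big((\{1\}\times F(x))\cup(\{0\}\times\mathcal N(x))\big)\subseteq\mathbb R\times\mathbb R^n .$$

**Definition 4.** A **completed execution** consists of a closed set $A\subseteq[0,\infty)$ containing $0$ and a locally Lipschitz curve $(t,x)\colon\operatorname{conv}A\to\mathbb R\times\mathbb R^n$, with $t(0)=0$ and $x(A)\subseteq X$, such that:

- **(E1)** For each gap $(a,b)$ of $A$, we have $x(b)\in J(x(a))$ and $|x(b)-x(a)|=b-a$. On $[a,b]$, $t$ is constant and $x$ is affine.
- **(E2)** For almost every $s\in A$, we have $(t'(s),x'(s))\in\Sigma(x(s))$.

Its **states** are the points of $x(A)$, its **length** is $\sup A$, and its **duration** is $\sup t$.

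Fix a nonempty closed subset $Z$ of $X$, and let $\|x\|_Z$ be the distance to $Z$. A completed execution is **stopped** if $x(s)\notin Z$ for all $s\in A$ with $s<\sup A$. The **Zeno time** $T(x)$ is the supremum of the durations of stopped executions from $x$.

Every finite part of an ordinary execution is a completed execution, once jumps with $x^+=x$ are deleted. So is a Zeno execution with bounded velocities and summable jumps, together with its limit, provided the limit lies in $X$. Completed executions can be concatenated, and can be cut at any point of $A$.

**Example 5 (Bouncing Ball).** Consider the flow $(x_2,-g)$ on $x_1\ge0$, with reset $(0,x_2)\mapsto(0,-\lambda x_2)$ for $x_2\le0$. Then $\mathcal N(0)=\{(0,1)\}$, so $\Sigma(0)$ contains $(1/(1+g),(0,0))$. The ball at rest is therefore a completed execution. The infinitesimal jump supplies the contact force.

**Comparison.** Call $W\colon X\to\mathbb R$ **regular** if it is continuous and agrees on $X\setminus Z$ with a $C^1$ function on an open subset of $\mathbb R^n$ containing $X\setminus Z$. We write $dW$ for the derivative of that function.

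**Lemma 6.** *Let $W$ be regular, $c\in\mathbb R$, and $\rho\colon X\setminus Z\to\mathbb R_{\ge0}$ continuous. Suppose that for all $x\in X\setminus Z$, $f\in F(x)$ and $x^+\in J(x)$,*

$$dW(x)f\le-c,\qquad W(x^+)\le W(x)-\rho(x)|x^+-x|.\tag{2}$$

*Take a stopped execution, a point $s\in A$, and a lower bound $\rho_0\ge0$ for $\rho$ on $x(A\cap[0,s))$. Then*

$$W(x(s))+c\,t(s)+\rho_0\,(s-t(s))\le W(x(0)).\tag{3}$$

*Proof.* Let $x\in X\setminus Z$. Dividing the jump inequality by the jump size and passing to the limit gives $dW(x)u\le-\rho(x)$ for $u\in\mathcal N(x)$. Hence $dW(x)u\le-c\tau-\rho(x)(1-\tau)$ for all $(\tau,u)\in\Sigma(x)$.

Suppose first that $x(s)\notin Z$. The states up to $s$ form a compact subset of $X\setminus Z$. Using a cutoff, replace $W$ by a $C^1$ function on $\mathbb R^n$ that agrees with it near these states. The left side of (3) is then a Lipschitz function of the parameter on $[0,s]$. Its derivative is nonpositive almost everywhere on $A$ by (E2), and its increment over each gap is nonpositive by (E1). Integrating gives (3).

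If $x(s)\in Z$ and $s>0$, then $s$ either ends a gap or is a limit of smaller points of $A$. Use the jump inequality in the first case and continuity of $W$ in the second. ∎

**Chains.** Completed executions also arise as limits of inexact discretizations.

**Definition 7.** Let $K\subseteq X$ and $r>0$. An **$r$-step over $K$** from $p\in\mathbb R^n$ has a base point $x\in K$ with $|p-x|<r$, and is of one of two kinds.

- A **flow step** goes to $p+\tau f$, where $f\in F(x)$ and $0<\tau<r$. Its length and duration are both $\tau$.
- A **jump step** goes to $p+x^+-x$, where $x^+\in J(x)\setminus\{x\}$. Its length is $|x^+-x|$ and its duration is $0$.

An **$r$-chain** is a finite, possibly empty, sequence of consecutive $r$-steps from an initial point. Lengths and durations add. The initial point and the ends of the steps are its **vertices**.

**Lemma 8.** *Let $H$ and $K\subseteq X$ be compact and let $r_k\to0$. Consider $r_k$-chains over $K$ whose initial points tend to $x_0\in X$ and whose lengths tend to $S\in[0,\infty]$. Then there is a completed execution from $x_0$ of length $S$, with $x(s)\in K$ for all $s\in A$ with $s<S$. If $S<\infty$, then along a subsequence the durations and final vertices of the chains tend to $t(S)$ and $x(S)$.*

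*Proof.* Parametrize time and position along the $k$th chain by length, affinely on each step and constantly after the end. The curves $(t_k,x_k)$ have a common Lipschitz constant. Let $A_k$ be the set of parameters of the vertices. By the Arzelà–Ascoli theorem, we may assume that $(t_k,x_k)\to(t,x)$ and $\operatorname{dist}(\cdot,A_k)\to\operatorname{dist}(\cdot,A)$ locally uniformly, for a closed set $A\ni0$.

Steps have bounded length, so $\sup A=S$. Each vertex except the last is within $r_k$ of $K$, and the distance from the last vertex to $X$ tends to zero. It remains to check (E1) and (E2).

Let $(a,b)$ be a gap of $A$. For large $k$ its midpoint lies in a step $[a_k,b_k]$, with $a_k\to a$ and $b_k\to b$. This step is eventually longer than $r_k$, so it is a jump step. Since the graph of $J$ is closed, (E1) follows.

Almost every $s\in A$ is a point of differentiability of $(t,x)$ and a limit of larger points of $A$. Fix such an $s$ and $\varepsilon>0$. Let $\Sigma_\varepsilon$ be the closed $\varepsilon$-neighborhood of the compact convex set $\Sigma(x(s))$. By compactness and Def. 3, $x(s)$ has a neighborhood $O$ such that $\Sigma_\varepsilon$ contains:

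- $(1,f)$ for every flow velocity $f$ at a point of $O$;
- $(0,u)$ for the unit direction $u$ of every nontrivial jump with both ends in $O$.

Take $s'\in A$ slightly larger than $s$, and points of $A_k$ tending to $s$ and to $s'$. For large $k$, all steps between these points have velocity in $\Sigma_\varepsilon$. By convexity, the difference quotient of $(t,x)$ over $[s,s']$ lies in $\Sigma_\varepsilon$. Let $s'\downarrow s$, and then $\varepsilon\to0$. ∎

## III. Converse Lyapunov Theory

We now define the stability property and its certificates, and prove that they correspond exactly.

**Definition 9.** The set $Z$ is (uniformly) **Zeno stable** if:

- **(S1)** For each $\varepsilon>0$ there is $b>0$ such that every stopped execution with $\|x(0)\|_Z\le b$ has duration at most $\varepsilon$ and has all its states within $\varepsilon$ of $Z$.
- **(S2)** No stopped execution of infinite length has its states bounded away from $Z$.

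Like the bound of [1], this limits the executions that exist. It does not assert that they jump infinitely often.

Our target is the **countdown**, the coalgebra on $\mathbb R_{\ge0}$ with flow $\sigma_c(r)=-1$ and jumps $\sigma_d(r)=\{r\}$. For this target, the lax morphism conditions of [1] are (2) with $c=1$ and $\rho=0$. We impose them off $Z$.

**Definition 10.** A **countdown morphism** is a regular $V\colon X\to\mathbb R_{\ge0}$ satisfying (2) with $c=1$ and $\rho=0$. It is **strict** if $V^{-1}(0)=Z$ and (2) holds with $c=1$ and some continuous $\rho>0$ on $X\setminus Z$.

The margin is proportional to the size of the jump, as in the length-limiting Lyapunov functions of [4]. In particular, resets may have fixed points outside $Z$.

**Certificates Away from the Target.** We follow the classical scheme of perturbing the system, taking a supremum over solutions, and smoothing [9], [10]. See [11] for converse theorems on cone fields without jumps.

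**Lemma 11.** *Let $H$ be compact and $Z$ Zeno stable. Let $a>0$, let $Q\subseteq X$ be compact and possibly empty, and let $g\colon Q\to\mathbb R$ be continuous with $g>T$. Then there are $\eta>0$ and a smooth $U\colon\mathbb R^n\to\mathbb R_{\ge0}$, bounded together with each of its derivatives, such that:*

1. *$U=0$ on $Z$, $U\le g$ on $Q$, and $U(p)\ge\eta$ whenever $\|p\|_Z\ge a$.*
2. *At every $x\in X\setminus Z$, $U$ satisfies (2) with $c=0$ and $\rho=0$.*
3. *At every $x\in X$ with $\|x\|_Z\ge a$, $U$ satisfies (2) with $c=1$ and $\rho=\eta$.*

*Proof.* By (S1), choose $0<b<b'<a/4$ such that stopped executions starting within $b'$ of $Z$ stay within $a/4$, and those starting within $b$ stay within $b'$. All chains below are over $K=\{x\in X:\|x\|_Z\ge b\}$, so their limits in Lem. 8 are stopped.

There are $S_0,\varepsilon>0$ and $r\in(0,a)$ with the following properties.

- **(i)** Every $r$-chain has length at most $S_0$.
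- **(ii)** An $r$-chain starting within $r$ of $x\in Q$ has duration at most $g(x)-\varepsilon$.
- **(iii)** An $r$-chain starting within $r$ of a point $x\in X$ with $\|x\|_Z\le b'$ has all its vertices within $a/2$ of $Z$.

Each property persists when $r$ decreases, so we prove them in turn. If (i) failed for every $r=1/k$ and $S_0=k$, Lem. 8 would give an execution of infinite length in $K$, contrary to (S2). If (ii) failed for every $r=\varepsilon=1/k$, it would give a stopped execution from some $x\in Q$ of duration at least $g(x)>T(x)$. If (iii) failed for every $r=1/k$, cut each chain at an offending vertex. The limit would contradict the choice of $b'$.

Put $\eta=\varepsilon/(S_0+1)$, and let $\omega$ be the indicator of the open set $\{\|p\|_Z>a/2\}$. To a chain with vertices $p_0,\dots,p_k$, step durations $\tau_i$ and step lengths $l_i$, assign the gain

$$\sum_{i=1}^k\omega(p_{i-1})(\tau_i+\eta l_i)+\eta\,\omega(p_k).$$

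Let $u(p)$ be the supremum of the gains of $r$-chains from $p$. It is bounded by (i), and the empty chain gives $u\ge\eta\omega$. A small translate of an $r$-chain is an $r$-chain with no smaller gain. So $u$ is lower semicontinuous, hence measurable. Prefixing a step from $p$ to $p'$, of duration $\tau$ and length $l$, gives

$$u(p')\le u(p)-\omega(p)(\tau+\eta l).\tag{4}$$

Let $U$ be the convolution of $u$ with a smooth probability density supported in the ball of radius $r/2$. By (iii), $U$ vanishes near every $x\in X$ with $\|x\|_Z\le b'$. Together with (i), (ii) and $u\ge\eta\omega$, this gives part 1.

For $x\in K$ and $|e|\le r/2$, apply (4) to the steps from $x+e$ to $x+\tau f+e$ and to $x^++e$. Average over $e$, and for flow steps divide by $\tau$ and let $\tau\to0$. This gives part 2 on $K$. It also gives part 3, since $\omega(x+e)=1$ when $\|x\|_Z\ge a$.

Finally, let $x\in X$ with $0<\|x\|_Z<b$. Then $U$ vanishes near $x$. A single jump from $x$ is a stopped execution, so $\|x^+\|_Z\le b'$ and $U(x^+)=0$. This completes part 2. ∎

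**The Zeno Lyapunov Theorem.** Part 3 below is an analogue of the description of value functions in optimal control as envelopes of smooth subsolutions [12].

**Theorem 12 (Exact Zeno Stability).** *Let $H$ be an embedded hybrid system and $Z\subseteq X$ a nonempty closed subset.*

1. ***Bound.*** *Every countdown morphism $V$ is non-increasing along stopped executions and satisfies $T\le V$.*
2. ***Characterization.*** *If $H$ is compact, then $Z$ is Zeno stable if and only if a strict countdown morphism exists. The morphism can be chosen continuous on $\mathbb R^n$ and $C^\infty$ on $\mathbb R^n\setminus Z$.*
3. ***Exactness.*** *If $H$ is compact and $Z$ is Zeno stable, then*
$$T(x)=\inf_V V(x)\qquad\text{for all }x\in X,$$
*where $V$ ranges over the strict countdown morphisms with the smoothness in part 2. If $T$ is continuous, it is a uniform limit of such morphisms.*

*Proof.* Part 1 is Lem. 6.

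*Sufficiency.* Let $H$ be compact and $V$ strict. Since $V$ is continuous with zero set $Z$, $V(x)$ tends to $0$ if and only if $\|x\|_Z$ does. So part 1 gives (S1). If the states of a stopped execution are bounded away from $Z$, then $\rho\ge\rho_0>0$ on them. Now (3) gives $\min(1,\rho_0)\,s\le V(x(0))$, which proves (S2).

*Necessity.* Let $Z$ be Zeno stable. Fix $\varepsilon>0$ and a pair $(Q,g)$ as in Lem. 11, and put $\varepsilon_j=2^{-j}\varepsilon$. We construct $V$ with $V\le g+3\varepsilon$ on $Q$.

For $j\ge1$, apply Lem. 11 with $a=1/j$ and the empty set, obtaining $\tilde U_j$ and $\eta_j$. Choose $\kappa_j>0$ so that $\kappa_j\tilde U_j$ and its derivatives of order at most $j$ are bounded by $\varepsilon_j$. Then $P=\sum_j\kappa_j\tilde U_j$ is smooth, $0\le P\le\varepsilon$, and $P^{-1}(0)=Z$. It is non-increasing under flows off $Z$, and

$$P(x^+)\le P(x)-\kappa_j\eta_j|x^+-x|\qquad\text{when }\|x\|_Z\ge1/j.$$

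Thus $P$ satisfies (2) with $c=0$ and with $\rho$ a positive continuous function of $\|x\|_Z$.

By (S1), choose $a_0>a_1>\cdots\to0$ such that, for $j\ge1$, both $T$ and $P$ are less than $\varepsilon_j/2$ on

$$Q_j=\{x\in X:\|x\|_Z\le a_{j-1}\}.$$

Let $U_0$ be given by Lem. 11 for $(a_0,Q,g)$, and $U_j$ for $(a_j,Q_j,\varepsilon_j/2)$. Let $\psi_j\le2\varepsilon_j$ be smooth and non-decreasing, equal to the identity on $(-\infty,\varepsilon_j]$ and constant on $[2\varepsilon_j,\infty)$. Define

$$V=U_0+P+\sum_{j\ge1}\psi_j(U_j+P).$$

The series converges uniformly, so $V$ is continuous. Its zero set is $Z$, and $V\le g+3\varepsilon$ on $Q$. Near a point outside $Z$ we have $P\ge2\varepsilon_j$ for all large $j$. All but finitely many terms are then constant, so $V$ is smooth off $Z$.

Each term is non-increasing under flows and jumps from $X\setminus Z$, and $P$ supplies the margin at jumps. For the flow condition, let $x\in X\setminus Z$. If $\|x\|_Z\ge a_0$, then $dU_0(x)f\le-1$. Otherwise $a_j\le\|x\|_Z\le a_{j-1}$ for some $j\ge1$. Then $U_j(x)+P(x)<\varepsilon_j$, so $\psi_j'=1$ there, and the $j$th term has derivative at most $-1$ along $f$. Hence $V$ is a strict countdown morphism.

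*Exactness.* Taking $Q=\emptyset$ completes part 2 and shows that $T$ is finite. For part 3, take $g=T+\varepsilon$ on $Q=\{x\}$, or on $Q=X$ when $T$ is continuous. Then $T\le V\le T+4\varepsilon$ on $Q$. ∎

**Two-Component Certificates.** A countdown morphism can be assembled from a clock $V_c$ and an amplitude $V_d$.

**Corollary 13.** *Let $H$ be any embedded hybrid system. Let $\delta\colon(0,\infty)\to(0,\infty)$ be continuous and non-decreasing, with $\Omega(r):=\int_0^r du/\delta(u)$ finite. Let $0\le b<c$, and let $V_c,V_d\ge0$ be regular with $V_d>0$ off $Z$. Suppose that on $X\setminus Z$,*

$$dV_c\,f\le-c,\qquad dV_d\,f\le b\,\delta(V_d),\qquad V_d^+\le V_d,\qquad V_c^+-V_c\le\frac{V_d-V_d^+}{\delta(V_d)}.$$

*Then $T\le(V_c+\Omega(V_d))/(c-b)$.*

*Proof.* Monotonicity of $\delta$ gives $\Omega(V_d)-\Omega(V_d^+)\ge(V_d-V_d^+)/\delta(V_d)$. So the stated bound is a countdown morphism, and Thm. 12 applies. ∎

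**Remark 14.** Conditions (1) imply these hypotheses with $\delta\equiv1-\lambda$, $b=0$ and $Z=\{z^*\}$, where $z^*$ is the forward-invariant point of [1]. An ordinary execution that reaches $z^*$ stays there and cannot flow, since $V_c$ would decrease. So Cor. 13 contains the bound of [1]. It also allows $V_d$ to grow in flow and to decay non-geometrically at jumps. The clock $V_c$ need not be positive definite or vanish on guards.

**Remark 15.** Let $H$ be compact and $F$ convex-valued, and suppose no $x\notin Z$ has $x\in J(x)$. The last condition holds when $Z$ is globally asymptotically stable in the usual sense. Then $\mathcal N$ is empty off $Z$, and stopped executions are ordinary ones until they reach $Z$. In this case part 2 of Thm. 12 is essentially the characterization of [3]. What part 2 adds is the case of Zeno points outside $Z$. The completion passes only through points where jumps shrink to zero: an endless cycle of jumps between distinct points outside $Z$ violates (S2).

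## IV. Zeno Stability with Several Contacts

We now construct explicit countdown morphisms for mechanical systems. For one constraint and constant restitution, Zeno stability is known [2], [5], as is finite-time settling in a damped convex setting [13].

**Definition 16.** A **Lagrangian hybrid system with $m$ contacts** consists of a manifold $\Theta$, a smooth positive definite mass matrix $M(\theta)$, a smooth second-order vector field on $T\Theta$, and a smooth $h\colon\Theta\to\mathbb R^m$ with $0$ as a regular value. The domain is $\{h\ge0\}$, and $G=Dh\,M^{-1}Dh^\top$. The **restitution law** $\lambda\colon\mathbb R_{\ge0}\to[0,1]$ is continuous and non-increasing, with $\lambda(w)<1$ for $w>0$.

An **impact** is specified by $p\in\mathbb R^m_{\ge0}$ such that $p_i>0$ only if $h_i=0$ and $(\dot h+Gp)_i=0$. Its **speed** is $w=(p^\top Gp)^{1/2}$. It fixes $\theta$ and sets

$$\dot\theta^+=\dot\theta+M^{-1}Dh^\top q,\qquad q=(1+\lambda(w))\,p.$$

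The jump relation is any closed set of impacts containing the **single-contact impacts**, which are given by $p=-\dot h_ie_i/G_{ii}$ where $h_i=0$ and $\dot h_i\le0$. The set of **Zeno equilibria** is $Z_h=\{h=0,\ \dot h=0\}$.

Single-contact impacts are the Newtonian resets of [1]. Moreau's simultaneous impacts [14] are also of the allowed form. For $m\ge2$, states with $h_1=\dot h_1=0$ and $h_2>0$ are fixed by a reset and lie arbitrarily close to $Z_h$. So $Z_h$ is not asymptotically stable in the usual sense, and no $V_d$ that is positive off $Z_h$ satisfies (1).

**Local Estimates.** Fix $z\in Z_h$ and choose coordinates $\theta=(y,\xi)$ with $y=h$. Put $v=\dot y$, and let $\zeta$ consist of $\xi$ and the $\xi$-components of the momentum $M\dot\theta$. Since $M$ is positive definite, $x=(y,v,\zeta)$ is a coordinate system near $z$. We center it at $z$. The flow has $\dot y=v$ and $\dot v=\alpha(x)$ for a smooth $\alpha$. An impact fixes $y$ and $\zeta$ and sends $v$ to $v+Gq$.

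The **contact force** $\mu(\zeta)$ is the value of $-G^{-1}\alpha$ at $(0,0,\zeta)$. A subscript $0$ on $G,\alpha,\mu$ denotes the value at $z$. From now on we assume that $z$ is **loaded**, meaning that every entry of $\mu_0$ is positive. For $m=1$ this is the usual condition $\ddot h(z)<0$.

Restrict the system to $X=\{y\ge0,\ |x|\le r\}$ with $r$ small, and put $Z=Z_h\cap X$. This system is compact. Where $y_i=v_i=0$ and $|x|<r$, the direction of $(0,Ge_i,0)$ is an infinitesimal jump. So completed executions include the motions in which some contacts are held closed by bounded nonnegative forces.

Below, $c$ and $C$ are positive constants that may change from line to line and remain valid as $r$ decreases. The symbol $\asymp$ means equality up to such constants, and a dot denotes the derivative along the flow. Put

$$\delta=1-\lambda,\qquad R=\big(v^\top G^{-1}v+2\mu(\zeta)^\top y\big)^{1/2},\qquad \ell=\mathbf 1^\top G_0^{-1}v.$$

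Then $R^2\asymp|v|^2+|y|$ on $X$, so $R$ is regular with zero set $Z$. The derivative of $R^2$ is $2v^\top(G^{-1}\alpha+\mu)+O(R^2)$, and $G^{-1}\alpha+\mu=O(R)$. Hence

$$|\dot R|\le CR.\tag{5}$$

At an impact $p^\top v=-w^2$, so $w\le R$ by the Cauchy–Schwarz inequality. Expanding gives $R^2-(R^+)^2=(1-\lambda(w)^2)w^2$. Therefore, off $Z$,

$$\frac{\delta(w)w^2}{2R}\le R-R^+\le\frac{2\delta(w)w^2}{R},\qquad w\asymp|q|_1\asymp|x^+-x|.\tag{6}$$

Since $G_0^{-1}G$ is close to the identity, we also have, for a constant $L$,

$$|\ell|\le CR,\qquad|\dot\ell|\le L,\qquad\ell^+-\ell\ge\tfrac12|q|_1.\tag{7}$$

**Lemma 17.** *For each small $r$ there is $S_0>0$ such that from every $x_0\in X$ with $|x_0|\le S_0$ there is a stopped execution that ends on $Z$ or has length at least $S_0$.*

*Proof.* For small $\tau>0$, build a chain from $x_0$ as follows. At a vertex $(y,v,\zeta)$, use the base point $(y_+,v,\zeta)$, where $y_+$ is the componentwise positive part. If $y_i\le0$ and $v_i<-\tau$ for some $i$, take the jump step of the single-contact impact $i$. Otherwise take a flow step of duration $\tau$. Stop once the length reaches $S_0$. All base points and their jump targets have norm at most $CS_0$, so they lie in $X$ if $S_0$ is small.

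Each step has length at least $\tau$, so there are at most $S_0/\tau+1$ steps. A flow step with $y_i>0$ ends with $y_i\ge-r\tau$. A flow step with $y_i\le0$ lowers $y_i$ by at most $\tau^2$. Hence $y_i\ge-C\tau$ throughout, and we have a $C\tau$-chain over $X$. Apply Lem. 8 along a sequence $\tau\to0$ for which the lengths converge. Cut the limit at its first state in $Z$, if there is one. ∎

**The Clock.** The function $\mu_0^\top v$ decreases in flow. An impact raises it by an amount of order $w$, while $R$ drops only by $O(w^2/R)$. With several contacts $w$ can be far smaller than $R$, so the drop does not pay for the rise. We therefore modify $\mu_0^\top v$ to be nearly insensitive to slow impacts. Similar derivative conditions on faces occur in Lyapunov functions for reflected diffusions [15].

**Lemma 18.** *There is $c_0>0$ with the following property. For each $\varepsilon>0$ there are $\eta>0$ and a smooth $\beta\colon\mathbb R^m\to\mathbb R$, with $\beta(0)=0$ and $d\beta$ bounded, such that:*

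1. *$d\beta(v)\alpha_0\le\varepsilon$ for all $v$, and $d\beta(v)\alpha_0\le\varepsilon-c_0$ if $|v|_\infty\ge1$.*
2. *$|d\beta(v)G_0e_i|\le\varepsilon$ if $|v_i|\le\eta$.*

*Proof.* Use the inner product $\langle u,v\rangle=u^\top G_0^{-1}v$. For $I\subseteq\{1,\dots,m\}$, let $\Pi_I$ be the orthogonal projection onto $\{v:v_i=0\text{ for }i\in I\}$. Its kernel is spanned by the $G_0e_i$ with $i\in I$. The linear form $L_I(v)=-\langle\alpha_0,\Pi_Iv\rangle$ satisfies

$$L_I(\alpha_0)=-\langle\Pi_I\alpha_0,\Pi_I\alpha_0\rangle,\qquad L_I(G_0e_i)=0\ \ (i\in I),\qquad|L_I(v)-L_\emptyset(v)|\le C\sum_{i\in I}|v_i|.$$

Since $\alpha_0=-G_0\mu_0$ and no entry of $\mu_0$ vanishes, $\Pi_I\alpha_0\ne0$ for every proper subset $I$. Let $c_0$ be the minimum of $-L_I(\alpha_0)$ over proper subsets.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. For an integer $N\ge1$, define

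$$\varphi_{k,I}(v)=\prod_{i\in I}\chi(2^kv_i)\prod_{i\notin I}\big(1-\chi(2^kv_i)\big),\qquad\beta=\frac1N\sum_{k=0}^{N-1}\sum_I\varphi_{k,I}L_I.$$

Since $\sum_I\varphi_{k,I}=1$,

$$d\beta(v)=\frac1N\sum_{k,I}\varphi_{k,I}(v)L_I+\frac1N\sum_kE_k,\qquad E_k=\sum_I\big(L_I(v)-L_\emptyset(v)\big)\,d\varphi_{k,I}(v).$$

We have $|d\varphi_{k,I}|\le C2^k$, and $|v_i|\le2^{-k}$ for $i\in I$ on the support of $\varphi_{k,I}$. So $|E_k|\le C$, independently of $k$ and $N$. Moreover, $E_k=0$ unless some $|v_i|$ lies in $(2^{-k-1},2^{-k})$, which happens for at most $m$ values of $k$. Thus $d\beta(v)$ is within $Cm/N$ of a convex combination of the $L_I$.

If $|v|_\infty\ge1$, only proper subsets have positive weight in this combination. If $|v_i|\le\eta:=2^{-N}$, only sets containing $i$ do. Both claims follow for large $N$. ∎

**Proposition 19.** *For small $r$ there are $\gamma\in(0,\frac12]$ and a regular $B\colon X\to\mathbb R$ such that, on $X\setminus Z$,*

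$$|B|\le CR,\qquad\dot B\le-c,\qquad B^+-B\le-c\,|x^+-x|+C\,\frac{R-R^+}{\delta(\gamma R)}.\tag{8}$$

*Proof.* Consider the virial $\Psi=y^\top G^{-1}v=O(R^3)$. Impacts preserve it, because $y^\top q=0$. In flow, $\dot\Psi=v^\top G^{-1}v-\mu^\top y+O(R^3)$. Writing $k=v^\top G^{-1}v/R^2\in[0,1]$ and using (5), we get

$$\frac d{dt}\frac{\Psi}{R^2}=\frac{3k-1}2+O(R).$$

Fix $\kappa>0$ such that $|v|_\infty\le\kappa R$ implies $k\le1/6$. Take $\beta$ and $\eta$ from Lem. 18, with $\varepsilon$ so small that $(1+6L)\varepsilon\le c_0/16$. Put $B=0$ on $Z$, and elsewhere

$$B=B_1(v,R)+\frac{c_0}2\frac\Psi{R^2}-6\varepsilon\ell,\qquad B_1(v,R)=\kappa R\,\beta\Big(\frac v{\kappa R}\Big).$$

We have $|B_1|\le C|v|$ and $|\partial_RB_1|\le C|v|/R$. In particular $|B|\le CR$, and $B$ is regular.

*Flow.* By (5), $\dot B_1=d\beta\big(v/(\kappa R)\big)\alpha_0+o(1)$, uniformly as $r\to0$. If $|v|_\infty\ge\kappa R$, then

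$$\dot B\le-c_0+c_0/2+(1+6L)\varepsilon+o(1).$$

Otherwise $k\le1/6$, and $\dot B\le-c_0/8+(1+6L)\varepsilon+o(1)$. In both cases $\dot B\le-c_0/32$ for small $r$.

*Slow impacts.* Suppose $w\le\gamma R$, so that $R^+\ge R/2$. If $q_i>0$, then $v_i=-(Gp)_i$. Along the segment from $v$ to $v^+$, the $i$th coordinate is therefore at most $Cw$ in absolute value. Choose $\gamma$ so small that this is at most $\eta\kappa R$. Part 2 of Lem. 18 then gives, for small $r$,

$$B_1(v^+,R)-B_1(v,R)\le2\varepsilon|q|_1.$$

Replacing $R$ by $R^+$ changes $B_1(v^+,R)$ and $\Psi/R^2$ by at most $C(R-R^+)$. By (7), the last term of $B$ drops by at least $3\varepsilon|q|_1$. Hence $B^+-B\le-\varepsilon|q|_1+C(R-R^+)$. This gives (8), since $\delta\le1$.

*Fast impacts.* If $w>\gamma R$, then (6) gives $R\le2\gamma^{-2}(R-R^+)/\delta(\gamma R)$. Since $B^+-B+|x^+-x|\le CR$, (8) holds again. ∎

**Theorem 20 (Restitution Criterion).** *Let $z$ be a loaded Zeno equilibrium of a Lagrangian hybrid system with $m$ contacts. For all sufficiently small $r$, the set $Z$ is Zeno stable for the restriction to $X$ if and only if*

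$$\int_0^1\frac{dw}{1-\lambda(w)}<\infty.\tag{9}$$

*More precisely, write $\Omega(a)=\int_0^a dw/(1-\lambda(w))$, and let $R_0$ be the initial value of $R$.*

1. *Suppose (9) holds. Every stopped execution starting sufficiently near $z$ stays within $C\Omega(R_0)$ of its initial state and extends to one that ends on $Z$. The duration $t$ of any such execution ending on $Z$ satisfies*
$$c\,\Omega(R_0)-CR_0\le t\le C\,\Omega(R_0).$$
2. *Suppose (9) fails. No completed execution in $X$ starting off $Z$ reaches $Z$, or approaches $Z$ in bounded time.*

*Proof.* *Upper bound.* Assume (9). With $c$ and $C$ as in (8), put

$$V=\frac2c\Big(B+\frac{2C}\gamma\,\Omega(\gamma R)\Big).$$

The function $\Omega$ is concave, and $\Omega(u)\ge u/\delta(u)\ge u$. Hence $V\asymp\Omega(R)$. By (5), the derivative of $\Omega(\gamma R)$ in flow is at most a constant times $\gamma R/\delta(\gamma R)\le\Omega(\gamma R)$, which tends to $0$ with $r$. So $\dot V\le-1$ for small $r$. At an impact,

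$$\Omega(\gamma R)-\Omega(\gamma R^+)\ge\gamma\,\frac{R-R^+}{\delta(\gamma R)},$$

so (8) gives $V^+\le V-2|x^+-x|$. Thus $V$ is a strict countdown morphism, and $Z$ is Zeno stable by Thm. 12.

By Lem. 6 with $\rho_0=1$, every stopped execution has length at most $V(x(0))\le C\Omega(R_0)$. This bounds its duration and, since $|x'|$ is bounded, its displacement. If it starts near $z$, its final state $x_1$ satisfies $|x_1|\le S_0$ and $V(x_1)<S_0$. The execution from $x_1$ given by Lem. 17 then has length less than $S_0$, so it ends on $Z$.

*A reverse inequality.* In this step we do not assume (9). For $\varepsilon\in(0,1]$, let

$$\Omega_\varepsilon(a)=\int_0^a\frac{du}{\delta(u)+u+\varepsilon}.$$

All constants below are independent of $\varepsilon$. By (5), $\Omega_\varepsilon(2R)$ changes at rate at most $C$ in flow. We claim that it drops by at most $Cw$ at an impact. By (6), $R-R^+\le2\delta(R)w$. If $\delta(0)>0$, the claim is immediate. If $\delta(0)=0$, take $r$ so small that $\delta(R)\le1/4$ on $X$. Then $2R^+\ge R$, and the drop is at most $2(R-R^+)/\delta(R)\le4w$.

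By (6) and (7), for a large constant $C'$ the regular function $W=-\Omega_\varepsilon(2R)-C'\ell$ satisfies $\dot W\le C$ and $W^+\le W-|x^+-x|$. Write $R_s=R(x(s))$. Applying Lem. 6 to $R$ gives $R_s\le R_0+Ct(s)$. Applying it to $W$ then gives, along every stopped execution,

$$s+\Omega_\varepsilon(2R_0)-\Omega_\varepsilon(2R_s)\le C\,\big(t(s)+R_0\big),\qquad s\in A.\tag{10}$$

*Lower bound.* Under (9), $u/\delta(u)\le\Omega(u)$ is bounded on bounded intervals, so $\delta(u)+u\le C\delta(u)$ there. Take $R_s=0$ in (10) and let $\varepsilon\to0$. This completes part 1.

*Necessity.* Suppose (9) fails. Then $\int_0^1du/(\delta(u)+u)=\infty$ as well. Otherwise, monotonicity would give $u/(\delta(u)+u)\to0$ as $u\to0$. We would then have $u\le\delta(u)$ near $0$, and (9) would hold.

Suppose a stopped execution with $R_0>0$ has $R_s\to0$ along a possibly constant sequence on which $t(s)$ is bounded. Then (10) bounds $\Omega_\varepsilon(2R_0)$ independently of $\varepsilon$, a contradiction. Any execution can be cut at its first state in $Z$, so part 2 follows.

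By part 2 and Lem. 17, every point of $X\setminus Z$ near $z$ starts a stopped execution of length at least $S_0$. Taking $\varepsilon=1$ in (10) and using $\Omega_1(2R_s)\le2R_s$ gives $s\le C(t(s)+R_0)$. These executions therefore have duration at least $S_0/C-R_0$, and (S1) fails. ∎

**Example 21.** For constant $\lambda\in[0,1)$, Thm. 20 shows that near a loaded Zeno equilibrium all $m$ contacts close in time $O(R_0)$. No condition is needed on the angles between the independent constraints or on the order of impacts.

Suppose instead that $1-\lambda(w)\asymp w^a$ near $0$, with $a>0$. Then $Z$ is Zeno stable exactly when $a<1$, and in that case the settling time near $z$ is $\asymp R_0^{1-a}$. The low-speed law for viscoelastic spheres has $a=1/5$ [16], which gives a settling time $\asymp R_0^{4/5}$ for every $m$.
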